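# Trading algorithms with learning when alpha and price impact are both latent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trader who does not know her own price impact cannot tell how much of a price move is alpha, and what she learns depends on how she trades. This paper extends the verification theorem of Casgrain and Jaimungal to that setting. An arbitrary latent factor drives the drift, the jump intensities and the price impact. We assume positive volatility and bounded smooth coefficients, with intensities bounded away from zero. We also assume that the uncertainty $\epsilon$ in the impact satisfies $\epsilon T/a\le c$, where $T$ is the horizon and $a$ is the temporary impact. The constant $c$ depends only on bounds for the rescaled coefficients, the running penalty and the uncertain impact of the initial position. We prove that there is a unique optimal strategy, with no constraint imposed on trading speeds. It is given by the Casgrain–Jaimungal formula with two further terms, one of which is the value of trading in order to learn, and it is the limit of a geometrically convergent iteration. Examples show that the smallness condition has the right order and that, without it, an optimal strategy need not exist.

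## 1. Introduction

The warning that correlation does not imply causation has a concrete meaning for an intraday trader. If the price rises while she buys, the cause may be alpha or it may be her own orders. When her impact is known, she can subtract it and filter what remains. When it is not, her trades also change how much the price reveals. This is the dual effect of Feldbaum (1960).

Casgrain and Jaimungal (2019) solve the case of known impact, with a hidden Markov chain driving the drift and the jump intensities. Their main result, Theorem 5.2, shows that the optimal speed is the Almgren and Chriss (2001) speed $k(t)Q_t$, where $Q$ is the inventory, plus a weighted forecast of the future drift.

This paper studies the same objective when the latent factor also drives the impact. For bounded smooth coefficients, and impact uncertainty that is small relative to $a/T$, we show that the unique optimal speed satisfies

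$$
\nu^\star_t=k(t)\,Q^\star_t+\frac1{2a}\left(h^{\rm alpha}_t+h^{\rm impact}_t+h^{\rm learn}_t\right).\tag{1.1}
$$

Here $h^{\rm alpha}$ is the forecast of Casgrain and Jaimungal, $h^{\rm impact}$ accounts for the cost of the hidden impact, and $h^{\rm learn}$ accounts for its effect on later decisions. All three are computed under the law of prices that $\nu^\star$ itself produces.

Earlier work on trading with signals includes Cartea and Jaimungal (2016), who study order flow; Lehalle and Neuman (2019), who study Markovian signals; Belak, Muhle-Karbe and Ou (2018), who allow general signals; and Neuman and Voß (2022) and Abi Jaber and Neuman (2022), who add transient impact. Husain and Jaimungal (2026) treat many assets and general latent factors. In all of these papers the trader's information does not depend on her strategy, and the objective is concave.

Several papers let the control affect what is learned. Baradel, Bouchard and Dang (2016) and Colaneri et al. (2020) characterize the value functions of an impulse problem and a pure-jump liquidation problem. Park and Van Roy (2012) and Neuman and Zhang (2023) bound the regret from learning the impact. Closest to this paper, Cohen, Knochenhauer and Merkel (2023) study a static hidden drift parameter with a compact control set, and name hidden permanent impact as an application. They obtain a viscosity characterization and nearly optimal controls; see also Cox, Källblad and Wang (2025). Confortola and Fuhrman (2026) treat hidden Markov chains, with verification theorems that presuppose a classical solution of the Bellman equation. Existence is a real issue in such problems, as Beneš, Karatzas and Rishel (1991) show. We know of no earlier result that identifies a unique optimal trading speed when the impact is learned from a diffusive price.

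Our results go beyond this literature in three ways. (i) We prove existence, uniqueness and formula (1.1), with a two-sided estimate for the loss of every other admissible strategy. (ii) No Markov property is needed, and the constants do not depend on the law of the latent factor. (iii) For complete liquidation with a hidden impact that is constant in time, only the product of the impact uncertainty and the size of the alpha needs to be small, and this condition is sharp up to a constant.

The price of hidden impact is that we need positive volatility and bounded coefficients. An Ornstein–Uhlenbeck drift, for instance, must be truncated. Section 6.3 shows that no threshold can hold uniformly over all coefficient bounds. We do not compute the value of the threshold.

Several of our tools are classical. We use the weak formulation of partially observed control (Fleming and Pardoux, 1982), and (1.1) is a form of the maximum principle (Bensoussan, 1992). Comparing strategies through the martingale of one of them goes back to Davis and Varaiya (1973), and the BMO estimates are of the kind found in Kazamaki (1994). Relative entropy was used to bound filtering errors by Clark, Ocone and Coumarbatch (1999). Our device of deleting observations on a time interval is related to the decoupling method of Geiss and Ylinen (2021).

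Section 2 sets out the model. Section 3 bounds the effect of trading on the filter. Section 4 removes the Almgren–Chriss component from the problem. Section 5 constructs the strategy and verifies that it is optimal. Section 6 gives examples, and the remaining proofs are in the appendices.

## 2. The Model

Let $T$ be the horizon, $\sigma>0$ the volatility and $a>0$ the temporary impact. We measure time in units of $T$, prices in units of $\sigma\sqrt T$ and shares in units of $\sigma T^{3/2}/a$, so that from now on $T=\sigma=a=1$. An impact coefficient of size $\epsilon$ in the original units becomes

$$\varrho=\epsilon T/a .$$

A reference probability $\mathbb Q$ carries a Brownian motion $B$, unit Poisson processes $N=(N^+,N^-)$ and a latent factor $\Theta$, all independent. The factor takes values in any Polish space, and may be the whole path of a Markov chain. Let $\mathcal F$ be the augmented filtration of $(B,N)$, and let $\mathcal G_t=\sigma(\Theta)\vee\mathcal F_t$. The trader chooses an $\mathcal F$-predictable speed $\nu$, and her inventory is $Q_t=\mathfrak N+\int_0^t\nu_s\,ds$.

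### 2.1. Asset Midprice Dynamics

The midprice is the sum of an unaffected price, a known impact and a hidden impact:

$$
S^\nu_t=F^\nu_t+\beta\int_0^t\nu_s\,ds+\int_0^t(\mathcal E\nu)_s\,ds,\qquad
(\mathcal E\nu)_t=\eta_t\nu_t+\int_0^t\eta_{t,s}\nu_s\,ds .\tag{2.1}
$$

Thus $\beta+\eta_t$ is the initial impact of a trade, and $\eta_{t,s}$ describes its later decay. The unaffected price has drift $A_t(x)$ and jump intensities $\lambda^\pm_t(x)$ when its value is $x$. Its jumps have size $b>0$, so its alpha is

$$\mu=A+b(\lambda^+-\lambda^-).$$

The coefficients $\eta_t$, $\eta_{t,s}$, $A_t(x)$ and $\lambda^\pm_t(x)$ are measurable functions of their displayed arguments, of $\Theta$, and of the path of $N$ strictly before $t$.

The trader can subtract only the known impact, and so observes $Y=S^\nu-\beta(Q-\mathfrak N)$. To construct the model, set

$$
Y=F_0+B+b(N^+-N^-),\qquad F^\nu=Y-\int_0^\cdot\mathcal E\nu\,ds,\qquad \vartheta^\nu_t=A_t(F^\nu_{t-})+(\mathcal E\nu)_t,
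$$

and define $d\mathbb P^\nu=L^\nu_1\,d\mathbb Q$, where $L_0^\nu=1$ and

$$
dL^\nu_t=L^\nu_{t-}\Big(\vartheta^\nu_t\,dB_t+\sum_\pm\big(\lambda^\pm_t(F^\nu_{t-})-1\big)(dN^\pm_t-dt)\Big).\tag{2.2}
$$

Under $\mathbb P^\nu$, the process $W=B-\int\vartheta^\nu dt$ is a $\mathcal G$-Brownian motion, $M^\pm=N^\pm-\int\lambda^\pm_t(F^\nu_t)\,dt$ are martingales, and

$$dF^\nu_t=A_t(F^\nu_t)\,dt+b\,(dN^+_t-dN^-_t)+dW_t .$$

### 2.2. Cash Process

Orders are filled at $S^\nu_t+\nu_t$. The trader's cash is therefore $X_t=X_0-\int_0^t\nu_s(S^\nu_s+\nu_s)\,ds$.

### 2.3. Objective Criterion

The trader maximizes

$$
H^\nu=\mathbb E^\nu\Big[X_1+Q_1(S^\nu_1-\alpha Q_1)-\phi\int_0^1Q_t^2\,dt\Big].
$$

An $\mathcal F$-predictable speed is *admissible* if its paths are square integrable, $L^\nu$ is a martingale and $\mathbb E^\nu\int_0^1\nu^2dt<\infty$. We allow $\alpha=\infty$, which means that $Q_1=0$ is required and the terminal term is omitted. Strategies that agree $dt\otimes d\mathbb Q$-almost everywhere are identified.

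**Assumption 2.1.** For some $K\ge1$:

1. $A$, $\lambda^\pm$ and $\mu$ are $C^2$ in $x$. They and their first two $x$-derivatives are bounded by $K$, and $\lambda^\pm\ge1/K$.
2. $|\eta_t|\le\varrho$, $|\eta_{t,s}|\le\varrho$ and $\varrho|\mathfrak N|\le K$.
3. $0\le\phi\le K$ and $\beta/2\le\alpha\le\infty$.

This assumption holds throughout. The letter $C$ denotes constants that depend only on $K$ and may change from line to line.

In the original units, $\varrho|\mathfrak N|\le K$ reads $\epsilon|\mathfrak N|\le K\sigma\sqrt T$. The hidden impact of the order may therefore exceed a typical price move, however small $\varrho$ is.

## 3. Filtering

By Bayes' formula,

$$\mathbb E^\nu[\xi\mid\mathcal F_t]=\mathbb E^{\mathbb Q}[L^\nu_1\xi\mid\mathcal F_t]\,\big/\,\mathbb E^{\mathbb Q}[L^\nu_1\mid\mathcal F_t].$$

This filter depends on $\nu$ and is in general infinite dimensional. We need only know how far it moves when the measure changes.

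Write $|x|_2$ for the norm of $L^2[0,1]$. For a probability $P$ with expectation $E$, let

$$
\|x\|_P^2=E\int_0^1x_t^2\,dt,\qquad
\|f\|_{*,P}^2=\sup_\tau\Big\|E\Big[\int_\tau^1f_t^2\,dt\,\Big|\,\mathcal G_\tau\Big]\Big\|_\infty ,
$$

where $\tau$ ranges over $\mathcal G$-stopping times. Relative entropy is denoted by $\operatorname{Ent}$. Conditional expectations given $\mathcal F_t$ are taken in predictable versions, which changes them only for a null set of times.

An *adapted Volterra operator* has the form $(\mathcal Kx)_s=\kappa_sx_s+\int_0^s\kappa_{s,t}x_t\,dt$, with coefficients that are $\mathcal G$-progressive in $s$. We write $\mathcal K^*$ for its pathwise adjoint on $L^2[0,1]$, and $|\mathcal K|$ for the operator with coefficients $|\kappa_s|$ and $|\kappa_{s,t}|$.

**Theorem 3.1.** *Let $P$ and $P'$ be equivalent probabilities that agree on $\mathcal G_0$, with $\operatorname{Ent}(P'|P)<\infty$. Let $\mathcal K$ be an adapted Volterra operator such that $|\mathcal K|$ has norm at most $\bar\kappa$ on every path. Let $f$ be $\mathcal G$-progressive, with $\|f\|_{*,P}$ and $\|f\|_{P'}$ finite. Then $G=\mathcal K^*f$ satisfies*

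$$
\big\|E'[G_\cdot\mid\mathcal F_\cdot]-E[G_\cdot\mid\mathcal F_\cdot]\big\|_{P'}\le8\,\bar\kappa\,\|f\|_{*,P}\,\operatorname{Ent}(P'|P)^{1/2}.
$$

*Proof.* See Appendix A. ∎

The norm $\|f\|_{*,P}$ is needed under one of the two measures only. This is what lets us compare a candidate with strategies that trade arbitrarily fast.

## 4. Reducing the Problem

Let $g$ solve $g''=\phi g$ with $g(1)=1$ and $g'(1)=-(\alpha-\beta/2)$. If $\alpha=\infty$, take $g(1)=0$ and $g'(1)=-1$ instead. Put $k=g'/g$. The Almgren–Chriss inventory and speed are $\bar Q=\mathfrak N g/g(0)$ and $\bar\nu=k\bar Q$. Define

$$
(\mathcal Iu)_t=\int_0^t\frac{g(t)}{g(s)}u_s\,ds,\qquad
(\mathcal Du)_t=u_t+\int_0^t\frac{g'(t)}{g(s)}u_s\,ds,\qquad
\psi(t)=(1-t)^{-1/4},
$$

so that $\mathcal Iu=\int_0^\cdot\mathcal Du\,ds$. The weight $\psi$ makes our estimates uniform in $\alpha$.

**Theorem 4.1.**

*(A) The map $\nu\mapsto u=\nu-kQ$ is a continuous affine bijection from square-integrable speeds (with $Q_1=0$ if $\alpha=\infty$) onto $L^2[0,1]$. Its inverse is $\nu=\bar\nu+\mathcal Du$, and $Q=\bar Q+\mathcal Iu$.*

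*(B) The operator $|\mathcal D|$ has norm at most $C$. Moreover, $|\mathcal D|\psi+|\mathcal D|^*\psi\le C\psi$ and $\varrho(|\bar Q|+|\bar\nu|)\le C$.*

*(C) For admissible $\nu$ we have $H^\nu=H^{\bar\nu}+\mathbb E^\nu[R^u]$, where*

$$
R^u=\int_0^1\Big((\mathcal Iu)_t\,\mu_t(F^\nu_t)+Q_t(\mathcal E\nu)_t-\bar Q_t(\mathcal E\bar\nu)_t-u_t^2\Big)dt .\tag{4.1}
$$

*Proof.* See Appendix B. ∎

From now on we label a strategy by $u$, and write $\mathbb P^u$, $\mathbb E^u$, $F^u$, $H^u$ and $\|\cdot\|_u=\|\cdot\|_{\mathbb P^u}$.

When $\varrho=0$, the measure and $F$ do not depend on $u$, and $R^u=\int(u\,\mathcal I^*\mu-u^2)\,dt$. The optimum is then $u_t=\frac12\mathbb E[(\mathcal I^*\mu)_t\mid\mathcal F_t]$. This is the strategy of Casgrain and Jaimungal, and the argument needs only square integrability of $\mu$. When $\varrho>0$, the measure depends on $u$ and the objective need not be concave.

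## 5. Solving the Control Problem

### 5.1. The Optimality Equation

Let $\mathcal U$ be the set of $\mathcal F$-predictable $u$ with $|u|\le C_0\psi$, where $C_0=C_0(K)$ is fixed in Appendix C.1. If $\varrho C_0\le1$, each $u\in\mathcal U$ is admissible and $R^u$ is bounded. Martingale representation in $\mathcal G$, which is preserved by equivalent changes of measure (Jacod and Shiryaev, 2003, Chapter III), gives

$$
R^u=\mathbb E^u[R^u\mid\mathcal G_0]+\int_0^1Z_t\,dW_t+\sum_\pm\int_0^1U^\pm_t\,dM^\pm_t .
$$

We call $(Z,U^\pm)$ the *integrands* of $R^u$ under $\mathbb P^u$. With primes denoting $x$-derivatives, and all coefficients evaluated at $F^u$, set

$$
w=(\mathcal Iu)\,\mu'+ZA'+\sum_\pm U^\pm(\lambda^\pm)',\qquad \Gamma_t=Z_t-\int_t^1w_s\,ds .
$$

The process $\Gamma$ measures the marginal value of displacing the observed price while the unaffected price stays fixed. Define

$$
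G^{\rm alpha}=\mathcal I^*\mu,\qquad
G^{\rm impact}=\mathcal I^*\mathcal E\nu+\mathcal D^*\mathcal E^*Q,\qquad
G^{\rm learn}=\mathcal D^*\mathcal E^*\Gamma,\tag{5.1}
$$

and let $G$ be their sum. For each of the three labels put $h^\bullet_t=\mathbb E^u[G^\bullet_t\mid\mathcal F_t]$. Formula (1.1) is the equation

$$
u=\Phi(u),\qquad\text{where}\quad\Phi(u)=\tfrac12\big(h^{\rm alpha}+h^{\rm impact}+h^{\rm learn}\big).\tag{5.2}
$$

### 5.2. Solving the Optimality Equation

Let $\Pi$ truncate a process at $\pm C_0\psi$. Define $u^0=0$ and $u^{n+1}=\Pi\Phi(u^n)$.

**Proposition 5.1 (Candidate Solution).** *There is $c=c(K)>0$ such that, if $\varrho\le c$, equation (5.2) has exactly one solution $u^\star$ in $\mathcal U$. Its learning term satisfies $|h^{\rm learn}|\le C\varrho\psi$, and $\|u^n-u^\star\|_{u^\star}\le(C\varrho)^n$ for $n\ge1$.*

*Proof.* See Appendix C.2. ∎

The main result is that this candidate is optimal among all admissible strategies, including those outside $\mathcal U$.

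**Theorem 5.2 (Verification Theorem).** *Under Assumption 2.1 there are constants $c,C>0$, depending only on $K$ and with $Cc\le\frac12$, such that the following holds when $\varrho\le c$. Every admissible $u$ satisfies*

$$
(1-C\varrho)\,\|u-u^\star\|_u^2\;\le\;H^{u^\star}-H^u\;\le\;(1+C\varrho)\,\|u-u^\star\|_u^2 .\tag{5.3}
$$

*In particular, $\nu^\star=\bar\nu+\mathcal Du^\star$ is the unique optimal strategy, and it satisfies (1.1). The iterates satisfy $H^{u^\star}-H^{u^n}\le(C\varrho)^{2n}$ for $n\ge1$.*

*Proof.* See Appendix C.3. ∎

Since $R^0=0$, the first iterate has no learning term. It filters as though the trader were following the Almgren–Chriss schedule, and loses $O(\varrho^2)$. The second iterate includes the learning term and loses $O(\varrho^4)$.

### 5.3. Zero Terminal Inventory

Suppose that $\alpha=\infty$ and that the hidden impact is permanent and constant in time, so that $\mathcal E\nu=\eta(\Theta)\nu$. Then $\int Q\,\mathcal E\nu\,dt=-\eta\mathfrak N^2/2$ for every strategy, and $G^{\rm impact}=0$. The hidden impact matters only through what the trader observes, and $\varrho$ itself need not be small.

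**Theorem 5.3.** *In this setting, suppose that $|\mu|,|\mu'|,|\mu''|\le s$ for some $s>0$, and that $s\varrho\le c(K)$. Then there is a unique optimal strategy. It satisfies (1.1) with $h^{\rm impact}=0$, and (5.3) holds with $s\varrho$ in place of $\varrho$.*

*Proof.* See Appendix C.4. ∎

If the alpha does not depend on the price and is bounded by $\bar\mu$ in the original units, the condition is $\epsilon\bar\mu T^{3/2}/(a\sigma)\le c(K)$.

### 5.4. Known Transient Impact

Replace the known impact in (2.1) by $(\mathcal B\nu)_t=\int_0^t\beta(t,s)\nu_s\,ds$, with a deterministic kernel, so that $Y=S^\nu-\mathcal B\nu$. The known cost of trading is then

$$
\mathcal C(\nu)=\int_0^1\big(\nu^2+\nu\,\mathcal B\nu+\phi Q^2\big)dt-Q_1(\mathcal B\nu)_1+\alpha Q_1^2 .\tag{5.4}
$$

Write its quadratic part as $\langle\nu,(1+\mathcal V)\nu\rangle$, with $\mathcal V$ symmetric.

**Proposition 5.4.** *Replace the condition on $\alpha$ in Assumption 2.1 by $0\le\alpha\le K$, $|\beta(t,s)|\le K$ and $1+\mathcal V\ge1/K$. Let $\bar\nu$ minimize $\mathcal C$. There is a deterministic invertible Volterra operator $\mathcal D$ with $\mathcal D^*(1+\mathcal V)\mathcal D=1$. With $\nu=\bar\nu+\mathcal Du$ and $\mathcal I=\int_0^\cdot\mathcal D$, Proposition 5.1 and Theorem 5.2 remain true, with (5.2) in place of (1.1).*

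*Proof.* See Appendix C.4. ∎

## 6. Examples

In this section $\Theta=\pm1$ with equal probability, and $\alpha=\infty$.

### 6.1. Two Constant Regimes

Let $\phi=0$, $\lambda^\pm=1$, $A=m\Theta$ with $m>0$, and $\mathcal E\nu=\varrho\Theta\nu$. Let $\varrho\to0$ with $\theta=m-\varrho\mathfrak N\ne0$ fixed. Under the Almgren–Chriss measure $\bar{\mathbb P}$, the process $B$ has drift $\theta\Theta$. Hence

$$u^1_t=\ell(t)\,\widehat\Theta_t,\qquad \ell(t)=m(1-t)/4,\qquad\widehat\Theta_t=\tanh(\theta B_t).$$

A trader who ignores the hidden impact uses $\ell(t)\tanh(mB_t)$. If $\varrho\mathfrak N=2m$, this equals $-u^1$. By (5.3) and (C.6), her loss tends to $4\|u^1\|^2_{\bar{\mathbb P}}>0$. The optimal strategy is therefore not always a small correction to the known-impact strategy.

We can also compute the leading part of the learning term. We have $R^{u^1}=\int\ell^2(2\Theta\widehat\Theta-\widehat\Theta^2)\,dt$. By the Clark–Ocone formula, its Brownian integrand $Z^\circ$ under $\bar{\mathbb P}$ is bounded, and

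$$
z(t):=\bar{\mathbb E}[\Theta Z^\circ_t]=2\theta\int_t^1\ell(r)^2\,\bar{\mathbb E}\big[(1-\widehat\Theta_r^2)^2\big]dr .
$$

By Lemma C.1 and Proposition 5.1, the integrand $Z$ of $u^\star$ satisfies $\|Z-Z^\circ\|_{u^\star}=O(\varrho)$. By (C.2), the two measures are within $O(\varrho)$ in total variation. Here $\Gamma=Z$, so in $L^2[0,1]$,

$$
\mathbb E^{u^\star}[h^{\rm learn}_t]=\varrho\Big(z(t)-\frac1{1-t}\int_t^1z(r)\,dr\Big)+O(\varrho^2).
$$

For $t<1$ the bracket is nonzero and has the sign of $\theta$. Thus the learning term does not vanish. On average, it brings forward trades in the direction that strengthens the signal.

### 6.2. Failure of Uniqueness

Let $\phi=\mathfrak N=0$, $A=0$, $\mathcal E\nu=\varrho\Theta\nu$, $b=s$ and $\lambda^\pm_t=1\pm\frac12\Theta\mathbf 1_{\{t>1/2\}}$. Then $\mu_t=s\Theta\mathbf 1_{\{t>1/2\}}$, and Assumption 2.1 holds with $K=\max(2,s)$.

**Proposition 6.1.** *If $s\varrho\ge44$, this model has either no optimal strategy or more than one.*

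*Proof.* Here $R^u=\int(2\ell\Theta u-u^2)\,dt$, where $\ell(t)=s/(16(1-t))$ for $t\le\frac12$ and $\ell(t)=s(1-t)/4$ afterwards. Direct integration gives $\int_{1/4}^{1/2}\ell^2=\int_{1/2}^1\ell^2=s^2/384$.

Let $\iota$ change the sign of $\Theta$ and exchange the increments of $N^+$ and $N^-$ after time $\frac12$. This map preserves $\mathbb Q$. The strategy $-u\circ\iota$ has density $L^u_1\circ\iota$ and reward $R^u\circ\iota$, so it performs exactly as well as $u$. It equals $-u$ on $[0,\frac12]$. A unique optimal strategy would therefore vanish on $[0,\frac12]$, and its expected reward would be at most $s^2/384$.

Now buy at speed $4/\varrho$ on $[0,\frac18]$ and sell at that speed on $(\frac18,\frac14]$. This contributes $-4/\varrho^2$ to $R^u$. Given $\Theta$, the variable $2B_{1/8}-B_{1/4}$ is normal with mean $\Theta$ and variance $\frac14$. Its sign $\zeta$ differs from $\Theta$ with probability $p<1/40$. Taking $u=\ell\zeta$ after time $\frac14$ gives

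$$
\mathbb E^u[R^u]=(1-4p)\frac{2s^2}{384}-\frac4{\varrho^2}>\frac{s^2}{384}+\frac{s^2}{480}-\frac4{\varrho^2}\ge\frac{s^2}{384}. \qquad∎
$$

For $K=2$, the conditions of Theorems 5.2 and 5.3 can therefore be improved by at most a constant factor. For Theorem 5.3 this holds at every $s\in(0,2]$.

### 6.3. Failure of Existence

Let $\phi=1$, $\mathfrak N=0$, $\lambda^\pm=1$ and $(\mathcal E\nu)_t=\varrho\Theta\nu_t\mathbf 1_{\{t\le1/4\}}$. Let $\xi\in\{-1,0,1\}$ be the sign of the increment of $N^+-N^-$ over $(\frac14,\frac12]$, and let $A_t=s\,\xi\,\Theta\,\mathbf 1_{\{t>3/4\}}$.

**Proposition 6.2.** *For every $\varrho\in(0,2]$ and all sufficiently large $s$, the value of this problem is finite and is not attained.*

*Proof.* We have $\mathcal I^*\mu=2s\ell\,\xi\Theta$, with $\ell$ deterministic, bounded, independent of $s$ and positive on $[0,1)$. The martingale $\xi_t=\mathbb E^u[\xi\mid\mathcal G_t]$ is a fixed functional of $N$ and vanishes for $t\le\frac14$. By (B.1),

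$$
\mathbb E^u[R^u]=\mathbb E^u\Big[\int_{1/4}^1(2s\ell\,\xi_t\Theta u-u^2)\,dt-\int_0^{1/4}\nu^2dt-\Upsilon(Q)\Big],
$$

where $\Upsilon(Q)=\int_0^{1/4}Q^2dt+(\coth\frac34-\frac12\varrho\Theta)Q_{1/4}^2\ge0$. In particular, the value is finite.

Suppose that $u$ is optimal. Let $\varsigma_n$ alternate between $1$ and $-1$ on $2n$ equal subintervals of $[0,\frac14]$, and equal $1$ afterwards. Let $\iota_n$ replace $B$ by $\int\varsigma_n\,dB$, which preserves $\mathbb Q$. Trade at speed $\varsigma_n\cdot(\nu\circ\iota_n)$ until time $\frac14$, and use $u\circ\iota_n$ afterwards. This strategy has density $L^u_1\circ\iota_n$. Its expected reward is the expression above with $\Upsilon(Q)$ replaced by $\Upsilon(\int_0^\cdot\varsigma_n\nu\,dt)$. That term tends to zero in $L^1(\mathbb P^u)$, by weak convergence of $\varsigma_n$ and dominated convergence. Optimality forces $\Upsilon(Q)=0$, so $\nu=0$ on $[0,\frac14]$.

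It follows that $\Theta$ is independent of $\mathcal F_{3/4}$ under $\mathbb P^u$, and so $\mathbb E^u[R^u]\le s^2\int_{3/4}^1\ell^2\,\mathbb E[\xi_t^2]\,dt$. On the other hand, a fast round trip as in Section 6.2 gives a guess $\zeta$ with arbitrarily small error probability $p$, at a cost independent of $s$. Following it with $u_t=s\ell\,\xi_t\zeta$ earns $(1-4p)s^2\int_{1/4}^1\ell^2\,\mathbb E[\xi_t^2]\,dt$ less that cost. For small $p$ and large $s$ this is strictly better, a contradiction. ∎

## 7. Conclusion

We have extended the optimal strategy for latent alpha models to the case where the latent factor also drives price impact. For bounded smooth coefficients and small $\epsilon T/a$, the optimal strategy exists, is unique, and contains a term that prices the effect of trading on learning. Beyond a threshold of this order, existence or uniqueness can fail.

Some questions remain open. One is the best value of the threshold. Another is whether an optimal strategy always exists when the hidden impact is constant in time. It would also be of interest to find a condition that does not depend on the horizon when the latent factor mixes quickly.

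## Appendix A. Proof of Theorem 3.1

If $D$ is nonnegative, adapted, right-continuous and increasing, then integration by parts and optional projection give

$$
E\int_0^1f_t^2D_t^2\,dt=E\int_{[0,1]}\Big(\int_t^1f_s^2\,ds\Big)dD_t^2\le\|f\|_{*,P}^2\,E[D_1^2],\tag{A.1}
$$

with the convention $D_{0-}=0$.

**A maximal inequality.** Let $L$ be a positive $P$-martingale with $L_0=1$ and $E[L_1\log L_1]\le\mathsf h$. We claim that

$$E\sup_t(\sqrt{L_t}-1)^2\le4\mathsf h.\tag{A.2}$$

Optional stopping gives

$$
\begin{aligned}
(y-1)P(\sup L>y)&\le E[L_1-1;\ \sup L>y],&&y>1,\\
(1-y)P(\inf L<y)&\le E[1-L_1;\ \inf L<y],&&y<1.
\end{aligned}
$$

Integrate against $dy/y$, over $(1,n)$ and $(1/n,1)$ respectively. For either $V=n\wedge\sup L$ or $V=n^{-1}\vee\inf L$, we obtain

$$E[V-1-\log V]\le E[(L_1-1)\log V].$$

Young's inequality states that $(l-1)y\le(l\log l-l+1)+(e^y-1-y)$. With $y=\frac12\log V$, it bounds the right side by $2\mathsf h+E[2\sqrt V-2-\log V]$. Hence $E(\sqrt V-1)^2\le2\mathsf h$. Letting $n\to\infty$ and adding the two cases proves (A.2).

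**The estimate.** Let $L$ and $\hat L$ be the density processes of $P'$ with respect to $P$ in $\mathcal G$ and in $\mathcal F$. By Jensen's inequality, (A.2) applies to both with $\mathsf h=\operatorname{Ent}(P'|P)$. Thus

$$D_s=\sup_{t\le s}\big|L_t^{1/2}-1\big|+\sup_{t\le s}\big|\hat L_t^{1/2}-1\big|$$

satisfies $E[D_1^2]\le16\mathsf h$. For $t\le s$ we have $|L_s-\hat L_t|\le D_s(L_s^{1/2}+\hat L_t^{1/2})$.

Let $\Delta$ be the difference of the two conditional expectations, and put $x=\Delta\mathbf 1_{\{|\Delta|+\hat L\le n\}}$. Since $x$ is $\mathcal F$-adapted and $f\,\mathcal Kx$ is $\mathcal G$-adapted,

$$
\begin{aligned}
\|x\|_{P'}^2&=E'\int xG\,dt-E\int\hat L\,xG\,dt
=E\int f\,\big(L\,\mathcal Kx-\mathcal K(\hat Lx)\big)\,ds\\
&\le E\int|f|\,D\,\Big(L^{1/2}\,|\mathcal K||x|+|\mathcal K|\big(\hat L^{1/2}|x|\big)\Big)\,ds .
\end{aligned}
$$

Each term in the last bracket has $\|\cdot\|_P$-norm at most $\bar\kappa\|x\|_{P'}$. By (A.1), $\|fD\|_P\le4\sqrt{\mathsf h}\,\|f\|_{*,P}$. Apply the Cauchy–Schwarz inequality and let $n\to\infty$. ∎

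## Appendix B. Proof of Theorem 4.1

On $[0,1)$ the function $g$ is positive, convex and nonincreasing. Its explicit form gives $|k(t)|\le\sqrt\phi\coth(\sqrt\phi(1-t))\le C/(1-t)$, with the usual limit when $\phi=0$. Since $k'+k^2=\phi$, for $t<1$ we have

$$
\int_0^tu^2ds=\int_0^t(\nu^2+\phi Q^2)\,ds-k(t)Q_t^2+k(0)\mathfrak N^2 .\tag{B.1}
$$

**(A)** Solving $Q'=kQ+u$ gives the stated inverse. Taking $\mathfrak N=0$ in (B.1) shows that $\mathcal D$ has norm at most $1$. For finite $\alpha$, $k$ is bounded and nothing more is needed. If $\alpha=\infty$ and $u\in L^2$, then (B.1) and $k(t)\to-\infty$ force $Q_1=0$. Conversely, if $\nu\in L^2$ and $Q_1=0$, then $|kQ|_2\le C|\nu|_2$ by Hardy's inequality, and $|k(t)|Q_t^2\le C\int_t^1\nu^2ds\to0$.

**(B)** Since $g'\le0$, we have $|\mathcal D|=2-\mathcal D$, which has norm at most $3$. By convexity, $|g'(t)|/g(s)\le|k(s)|\le C/(1-s)$ for $s\le t$. Integrating this bound against $\psi$ in either variable gives the weighted estimates. Taking $s=0$ gives $|\bar\nu|\le C|\mathfrak N|$, and clearly $|\bar Q|\le|\mathfrak N|$.

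**(C)** We have $d(X+QS^\nu)=Q\,dS^\nu-\nu^2dt$. The martingale terms have mean zero because $\mathbb E^\nu\sup Q^2<\infty$. Letting $t\to1$ in (B.1) gives

$$H^\nu=\text{const}+\mathbb E^\nu\int_0^1\big(Q\,\mu(F^\nu)+Q\,\mathcal E\nu-u^2\big)dt,$$

with a constant independent of $\nu$. It remains to show that $\mathbb E^\nu\int\bar Q\,(\mu(F^\nu)+\mathcal E\bar\nu)\,dt$ is also independent of $\nu$.

Let $\hat B=B-\int\mathcal E\nu\,dt$, so that $F^\nu=F_0+\hat B+b(N^+-N^-)$. Under $\mathbb P^\nu$, $\hat B$ has bounded drift $A(F^\nu)$ and the intensities lie in $[1/K,K]$. By Girsanov's theorem there is an equivalent measure under which $(\Theta,\hat B,N)$ has the $\mathbb Q$-law of $(\Theta,B,N)$. The density of $\mathbb P^\nu$ with respect to it is a functional of $(\Theta,\hat B,N)$ that does not involve $\nu$. So the $\mathbb P^\nu$-law of $(\Theta,F^\nu,N)$ is the same for all $\nu$. ∎

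## Appendix C. Proofs Related to the Optimality Equation

Sections C.1–C.3 use only (2.2), Assumption 2.1(1)–(2), parts (B) and (C) of Theorem 4.1, and the relations $\nu=\bar\nu+\mathcal Du$ and $\mathcal I=\int_0^\cdot\mathcal D$. They do not use the relation between $\mu$ and $(A,\lambda^\pm)$.

### C.1. Preliminary Estimates

The operator $|\mathcal E|$ has norm at most $2\varrho$, and $|\mathcal E|\psi+|\mathcal E|^*\psi\le C\varrho\psi$. Also $\sup|\mathcal Ix|\le C|x|_2$.

Suppose that $|u|\le C_0\psi$ and $\varrho C_0\le1$. By Theorem 4.1(B), $\varrho|Q|\le C$ and $|\mathcal E\nu|\le C\psi$, with $C$ independent of $C_0$. Hence $|G^{\rm alpha}|+|G^{\rm impact}|\le C_1\psi$, where $C_1\ge K$ depends only on $K$. We fix $C_0=C_1$ and assume $\varrho\le1/C_0$ from now on. Thus

$$|G^{\rm alpha}|+|G^{\rm impact}|\le C_0\psi\qquad\text{for }u\in\mathcal U.\tag{C.1}$$

For $u\in\mathcal U$ we have $|\vartheta^u|\le C\psi$, and $\psi\in L^2$. So $u$ is admissible and $\mathbb E^{\mathbb Q}[1/L^u_1]\le C$. The identity $Q\mathcal E\nu-\bar Q\mathcal E\bar\nu=(\mathcal Iu)\mathcal E\nu+\bar Q\,\mathcal E\mathcal Du$ shows that $|R^u|\le C$.

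Let $P$ and $\tilde P$ be probabilities of the form (2.2), with $\mathcal G$-predictable drifts $\vartheta,\tilde\vartheta$ and intensities $\lambda^\pm,\tilde\lambda^\pm$ in $[1/K,K]$. Write $\Delta\vartheta=\vartheta-\tilde\vartheta$ and $\Delta\lambda^\pm=\lambda^\pm-\tilde\lambda^\pm$, and assume $\|\Delta\vartheta\|_P<\infty$. Girsanov's formula and the inequality $l\log(l/l')-l+l'\le(l-l')^2/l'$ give

$$\operatorname{Ent}(P|\tilde P)\le\tfrac12\|\Delta\vartheta\|_P^2+K\sum_\pm\|\Delta\lambda^\pm\|_P^2 .\tag{C.2}$$

**Lemma C.1.** *Let $|\tilde R|\le C$, with integrands $(\tilde Z,\tilde U^\pm)$ under $\tilde P$. Then $|\tilde U^\pm|\le C$, and for all stopping times $\tau$,*

$$E\Big[\int_\tau^1\tilde Z^2dt\,\Big|\,\mathcal G_\tau\Big]\le C+C\,E\Big[\int_\tau^1(\Delta\vartheta)^2dt\,\Big|\,\mathcal G_\tau\Big].\tag{C.3}$$

*Moreover,*

$$E[\tilde R]-\tilde E[\tilde R]=E\int_0^1\Big(\tilde Z\Delta\vartheta+\sum_\pm\tilde U^\pm\Delta\lambda^\pm\Big)dt.\tag{C.4}$$

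*If also $|\Delta\vartheta|\le C\psi$, and $R$ is bounded with integrands $(Z,U^\pm)$ under $P$, then*

$$\|Z-\tilde Z\|_P+\sum_\pm\|U^\pm-\tilde U^\pm\|_P\le C\Big(\|R-\tilde R\|_{L^2(P)}+\|\Delta\vartheta\|_P+\sum_\pm\|\Delta\lambda^\pm\|_P\Big).\tag{C.5}$$

*Proof.* The martingale $m_t=\tilde E[\tilde R\mid\mathcal G_t]$ is bounded. Hence so are its jumps, and therefore $\tilde U^\pm$. In terms of the $P$-martingales $W$ and $M^\pm$,

$$dm=\tilde Z\,dW+\sum_\pm\tilde U^\pm dM^\pm+j\,dt,\qquad j=\tilde Z\Delta\vartheta+\sum_\pm\tilde U^\pm\Delta\lambda^\pm .$$

Apply Itô's formula to $m^2$, localize, and use $2|mj|\le\frac12\tilde Z^2+C(\Delta\vartheta)^2+C$. This gives (C.3). The stochastic integrals are therefore true $P$-martingales. Since $P=\tilde P$ on $\mathcal G_0$, (C.4) follows.

The variable $R-\tilde R+\int j\,dt$ has integrands $(Z-\tilde Z,U^\pm-\tilde U^\pm)$ under $P$. By the Itô isometry, (C.5) follows once we bound $\int|\tilde Z\Delta\vartheta|\,dt$ in $L^2(P)$ by $C\|\Delta\vartheta\|_P$. By (C.3), $\|\tilde Z\|_{*,P}\le C$. For bounded $\xi\ge0$ and $\xi_t=E[\xi\mid\mathcal G_t]$, inequality (A.1) and Doob's inequality give

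$$E\Big[\xi\int|\tilde Z\Delta\vartheta|\,dt\Big]\le\|\xi_\cdot\tilde Z\|_P\,\|\Delta\vartheta\|_P\le C\|\xi\|_{L^2(P)}\|\Delta\vartheta\|_P .$$

The bound follows by duality. ∎

We also need to compare norms. Let $u,v\in\mathcal U$ and $|x|\le2C_0\psi$. Then $\sup|F^u-F^v|\le C\varrho|u-v|_2$. The squared Hellinger distance is at most the relative entropy, so (C.2) gives

$$\big|\,\|x\|_u-\|x\|_v\big|\le C\big\|\sqrt{L^u_1}-\sqrt{L^v_1}\big\|_{L^2(\mathbb Q)}\le C\varrho\,\|u-v\|_u .\tag{C.6}$$

### C.2. Proof of Proposition 5.1

We find a fixed point of $\Pi\Phi$, and then show that the truncation is inactive there. Both steps rest on one stability estimate, which compares the model with a version in which some observations are deleted.

**Masked models.** Fix $t_0<t_1$ and an event $O\in\mathcal F_{t_0}$, and let $\chi=\mathbf 1_O\mathbf 1_{(t_0,t_1]}$. For $v\in\mathcal U$, with speed $\tilde\nu$ and inventory $\tilde Q$, set

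$$
\tilde F=F^v-\int_0^\cdot\chi\,dB,\qquad
\tilde\vartheta=(1-\chi)\big(A(\tilde F_-)+\mathcal E\tilde\nu\big),\qquad
\tilde\lambda^\pm=\lambda^\pm(\tilde F_-).
$$

Let $\tilde P$ be the corresponding measure. Define $\tilde R,\tilde Z,\tilde U^\pm,\tilde w,\tilde G$ and $\tilde\Phi(v)$ as in (4.1) and Section 5.1, using $\tilde F$ and $\tilde P$. Taking $O=\emptyset$ gives back the original model.

**Stability.** Let $u,v\in\mathcal U$. Quantities without a tilde refer to $u$ in the original model. Put $d=\|u-v\|_u$ and $e=\|\chi\psi\|_u$. We claim that

$$\|Z-\tilde Z\|_u\le C(d+e),\qquad\|\Phi(u)-\tilde\Phi(v)\|_u\le C(\varrho d+e).\tag{C.7}$$

First,

$$\Delta F:=F^u-\tilde F=\int_0^\cdot\chi\,dW+\int_0^\cdot\chi\vartheta^u\,dt-\int_0^\cdot\mathcal E\mathcal D(u-v)\,dt .$$

By Doob's inequality, $\sup|\Delta F|$ has $L^2(\mathbb P^u)$-norm at most $C(\varrho d+e)$. The coefficients are Lipschitz in $x$, so the same bound holds for $\|\Delta\vartheta\|_u$ and $\|\Delta\lambda^\pm\|_u$. By (C.2), it also holds for $\operatorname{Ent}(\mathbb P^u|\tilde P)^{1/2}$.

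Next, $Q\mathcal E\nu-\tilde Q\mathcal E\tilde\nu=\mathcal I(u-v)\,\mathcal E\nu+\tilde Q\,\mathcal E\mathcal D(u-v)$. It follows that $|R^u-\tilde R|\le C(|u-v|_2+\sup|\Delta F|)$. Now (C.5) gives the first bound in (C.7), and the same bound for $U^\pm-\tilde U^\pm$.

We have

$$|w-\tilde w|\le C\Big(|\mathcal I(u-v)|+|Z-\tilde Z|+\sum_\pm|U^\pm-\tilde U^\pm|+(1+|\tilde Z|)\,|\Delta F|\Big).$$

By (C.3), $\|\tilde Z\|_{*,\mathbb P^u}\le C$, so (A.1) controls the last term. Hence $\|w-\tilde w\|_u\le C(d+e)$. The last two terms in (5.1) each contain a factor $\mathcal E$ or $\mathcal E^*$, and the first depends on the strategy only through $F$. Therefore

$$\|G-\tilde G\|_u\le C(\varrho d+e).$$

Finally, $\tilde G$ is the sum of the four terms $\mathcal K^*f$ given by

$$
(\mathcal K,f)=\big(\mathcal I,\ \mu(\tilde F)+\mathcal E\tilde\nu\big),\quad
\big(\varrho^{-1}\mathcal E\mathcal D,\ \varrho\tilde Q\big),\quad
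\big(\mathcal E\mathcal D,\ \tilde Z\big),\quad
\Big(-\!\int_0^\cdot\mathcal E\mathcal D,\ \tilde w\Big),\tag{C.8}
$$

where the second is omitted if $\varrho=0$. In each case $|\mathcal K|$ has norm at most $C$. By (C.3), $\|f\|_{*,\tilde P}\le C$ and $\|f\|_u<\infty$. By Theorem 3.1, the conditional expectations of $\tilde G$ under $\mathbb P^u$ and under $\tilde P$ differ by at most $C(\varrho d+e)$ in $\|\cdot\|_u$. This proves (C.7).

**The fixed point.** Take $O=\emptyset$. Truncation is $1$-Lipschitz, so

$$\|\Pi\Phi(u)-\Pi\Phi(v)\|_u\le C\varrho\,\|u-v\|_u .\tag{C.9}$$

Let $d_n=\|u^{n+1}-u^n\|_{u^n}$. By (C.9) and (C.6), $d_{n+1}\le C\varrho\,d_n$. Choose $c$ so that $C\varrho\le\frac12$ here and in (C.7). Since $\mathbb E^{\mathbb Q}[1/L^{u^n}_1]\le C$, we have $\mathbb E^{\mathbb Q}\int|u^{n+1}-u^n|\,dt\le Cd_n$. Hence $u^n$ converges almost everywhere to some $u^\star\in\mathcal U$, and by domination it converges in $\|\cdot\|_{u^\star}$.

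Applying (C.9) with $u=u^\star$ shows that $u^\star=\Pi\Phi(u^\star)$, that this fixed point is unique, and that the stated rate holds. Any solution of (5.2) in $\mathcal U$ is a fixed point of $\Pi\Phi$, so it equals $u^\star$.

**A pointwise bound on the integrand.** Let $Z$ belong to $u^\star$, and fix a mask $\chi$. Let $\tilde{\mathcal F}$ be the augmented filtration of $(\int(1-\chi)\,dB,\,N)$, and let $\tilde{\mathcal G}_t=\sigma(\Theta)\vee\tilde{\mathcal F}_t$. The filtrations $\tilde{\mathcal F}$ and $\mathcal F$ agree up to $t_0$, so $\chi$ is $\tilde{\mathcal F}$-predictable.

Suppose that $v\in\mathcal U$ is $\tilde{\mathcal F}$-predictable. Then $\tilde R$ and $d\tilde P/d\mathbb Q$ are $\tilde{\mathcal G}_1$-measurable. In $\tilde{\mathcal G}$, the compensated versions of $\int(1-\chi)\,dB$ and $N^\pm$ have the representation property. To see this, apply the usual theorem on each of the three time intervals, separately on $O$ and on its complement after $t_0$. By uniqueness of integrands, $\tilde Z$ and $\tilde U^\pm$ are $\tilde{\mathcal G}$-predictable and

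$$\chi\tilde Z=0 .$$

In particular, $\tilde G$ is $\tilde{\mathcal G}_1$-measurable. The deleted path $\int\chi\,dB$ vanishes off $O$, and given $O$ it is independent of $\tilde{\mathcal G}_1$. This holds under $\mathbb Q$, and hence under $\tilde P$. So conditioning $\tilde G_t$ on $\mathcal F_t$ is the same as conditioning on $\tilde{\mathcal F}_t$, and $\Pi\tilde\Phi(v)$ is again $\tilde{\mathcal F}$-predictable.

Set $v^0=0$ and $v^{n+1}=\Pi\tilde\Phi(v^n)$. By induction, the corresponding integrands satisfy $\chi\tilde Z^n=0$. The second bound in (C.7) gives $\limsup_n\|u^\star-v^n\|_{u^\star}\le C\|\chi\psi\|_{u^\star}$. The first bound then gives

$$\|\chi Z\|_{u^\star}\le\limsup_n\|Z-\tilde Z^n\|_{u^\star}\le C\|\chi\psi\|_{u^\star}.$$

After squaring, this is an inequality between two finite measures on all rectangles $O\times(t_0,t_1]$. These form a semiring that generates the $\mathcal F$-predictable $\sigma$-field. Consequently,

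$$\mathbb E^{u^\star}[Z_t^2\mid\mathcal F_t]\le C\psi(t)^2\qquad\text{almost everywhere}.\tag{C.10}$$

**Removing the truncation.** We have $|(\mathcal E^*\Gamma)_s|\le C\varrho\,(1+|Z_s|+\int_s^1|Z_r|\,dr)$. By (C.10), its conditional expectation given $\mathcal F_s$ is at most $C\varrho\psi(s)$. The operator $\mathcal D^*$ is deterministic, and its value at time $t$ uses only times $s\ge t$. The tower property gives

$$|h^{\rm learn}|\le C\varrho\,|\mathcal D|^*\psi\le C\varrho\psi .$$

Together with (C.1), this yields $|\Phi(u^\star)|\le\frac12(C_0+C\varrho)\psi\le C_0\psi$ once $c$ is small enough. Hence $u^\star=\Phi(u^\star)$. ∎

### C.3. Proof of Theorem 5.2

Let $u$ be any admissible strategy, and put $\delta=u-u^\star$ and $d=\|\delta\|_u<\infty$. In this proof $Z$, $U^\pm$, $w$ and $G$ belong to $u^\star$, and $\Delta$ denotes the value for $u$ minus the value for $u^\star$. Then $\Delta F=-\int_0^\cdot\mathcal E\mathcal D\delta\,dt$, so $\sup|\Delta F|\le C\varrho|\delta|_2$. With (C.2), this gives

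$$\|\Delta\vartheta\|_u+\sum_\pm\|\Delta\lambda^\pm\|_u+\operatorname{Ent}(\mathbb P^u|\mathbb P^{u^\star})^{1/2}\le C\varrho d .\tag{C.11}$$

**Expanding the difference.** By Theorem 4.1(C) and (C.4),

$$H^u-H^{u^\star}=\mathbb E^u\Big[R^u-R^{u^\star}+\int_0^1\Big(Z\Delta\vartheta+\sum_\pm U^\pm\Delta\lambda^\pm\Big)dt\Big].$$

Expand $\mu$, $A$ and $\lambda^\pm$ around $F^{u^\star}$. The terms linear in $\delta$ are

$$\int_0^1\Big((\mathcal I\delta)(\mu+\mathcal E\nu^\star)+(Q^\star+Z)\,\mathcal E\mathcal D\delta+w\,\Delta F-2u^\star\delta\Big)dt=\int_0^1\delta\,(G-2u^\star)\,dt .$$

Therefore

$$H^u-H^{u^\star}=-d^2+\mathbb E^u\int_0^1\delta\,(G-2u^\star)\,dt+\mathbb E^u\int_0^1r\,dt .\tag{C.12}$$

Since the first and second derivatives of the coefficients are bounded, the remainder satisfies

$$|r|\le C\Big(|\mathcal I\delta|\big(|\Delta F|+|\mathcal E\mathcal D\delta|\big)+|\Delta F|^2+|Z|\,|\Delta F|\,(1\wedge|\Delta F|)\Big).$$

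**The linear term.** By (5.2), $2u^\star_t=\mathbb E^{u^\star}[G_t\mid\mathcal F_t]$. As $\delta$ is $\mathcal F$-predictable, the linear term equals

$$\mathbb E^u\int_0^1\delta_t\,\big(\mathbb E^u[G_t\mid\mathcal F_t]-\mathbb E^{u^\star}[G_t\mid\mathcal F_t]\big)\,dt .$$

Decompose $G$ as in (C.8), with no mask. By (C.3), each $f$ has $\|f\|_{*,\mathbb P^{u^\star}}\le C$ and $\|f\|_u<\infty$. Theorem 3.1 and (C.11) bound the linear term by $C\varrho d^2$ in absolute value.

**The remainder.** The terms without $Z$ contribute at most $C\varrho d^2$. For the last term, let $\Xi_t=1\wedge\sup_{s\le t}|\Delta F_s|^2$. This process is adapted, continuous and increasing, with $\Xi_0=0$. By optional projection, (C.3) and $\Xi\le1$,

$$
\mathbb E^u\int_0^1Z^2\,\Xi\,dt\le C\,\mathbb E^u\int_0^1\Big(1+\int_t^1(\Delta\vartheta)^2ds\Big)d\Xi_t\le C\big(\mathbb E^u[\Xi_1]+\|\Delta\vartheta\|_u^2\big)\le C\varrho^2d^2 .
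$$

By the Cauchy–Schwarz inequality, the last term contributes at most $C\varrho^2d^2$.

Substituting these bounds in (C.12) proves (5.3). Uniqueness follows because $\mathbb P^u$ is equivalent to $\mathbb Q$. The bound for the iterates follows from (5.3), Proposition 5.1 and (C.6). ∎

### C.4. Proofs of Theorem 5.3 and Proposition 5.4

**Theorem 5.3.** Divide $u$, $\nu$, $Q$, $\mathfrak N$ and $\mu$ by $s$, and multiply $\eta$ by $s$. Leave $A$, $\lambda^\pm$ and $b$ unchanged. Then $\mathcal E\nu$, $F^\nu$, $\mathbb P^\nu$ and $\varrho|\mathfrak N|$ are unchanged. The two impact terms in (4.1) cancel, both before and after rescaling, so $R^u$ is divided by $s^2$.

The rescaled problem meets the requirements listed at the start of this appendix, with $s\varrho$ in place of $\varrho$. Sections C.1–C.3 therefore apply to it. Under the rescaling $\Gamma$ is divided by $s^2$ and $G$ by $s$, so (5.2) and (5.3) carry back to the original problem. ∎

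**Proposition 5.4.** We have $\mathcal C(\nu)=\langle\nu,(1+\mathcal V)\nu\rangle+2\mathfrak N\langle l,\nu\rangle+\text{const}$, where the function $l$ and the kernel of $\mathcal V$ are bounded by $C$. The equation $(1+\mathcal V)\bar\nu=-\mathfrak Nl$ gives first $|\bar\nu|_2\le C|\mathfrak N|$ and then $|\bar\nu|\le C|\mathfrak N|$.

We use the factorization theorem of Gohberg and Krein (1970, Chapter IV). If $\mathcal V$ is a symmetric Hilbert–Schmidt operator on $L^2[0,1]$ and $1+\mathcal V$ is positive and invertible, then there is a square-integrable kernel $\mathsf d(t,s)$, supported on $s<t$, such that $\mathcal D=1+\mathsf d$ satisfies $\mathcal D^*(1+\mathcal V)\mathcal D=1$. The inverse of $\mathcal D$ has the same form.

The operator $(1+\mathcal V)\mathcal D-1=(\mathcal D^*)^{-1}-1$ has a kernel that vanishes for $t>s$. Hence

$$\mathsf d(t,s)+\int_s^1\mathcal V(t,r)\,\mathsf d(r,s)\,dr=-\mathcal V(t,s),\qquad t>s .$$

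Coercivity on $L^2[s,1]$ gives $|\mathsf d(\cdot,s)|_2\le C$, and the equation then gives $|\mathsf d|\le C$. So Theorem 4.1(B) holds.

Integration by parts gives $H^\nu=\text{const}+\mathbb E^\nu[\int Q(\mu+\mathcal E\nu)\,dt-\mathcal C(\nu)]$, and $\mathcal C(\bar\nu+\mathcal Du)=\mathcal C(\bar\nu)+|u|_2^2$. Theorem 4.1(C) follows as in Appendix B, and Sections C.1–C.3 apply. ∎
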